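\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\be}{\mathbf e}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\qs}{q_\star}
\newcommand{\Es}{E_\star}
\newcommand{\Gs}{G_\star}
\newcommand{\vs}{\mathsf v_\star}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\cpt}{\mathsf{CP}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
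\newcommand{\tO}{\widetilde O}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Failure rates for spherical spin glass dynamics]
{Dynamics near critical points of spherical spin glasses:\\
sharp failure rates for the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dembo and Subag found the limit, on bounded time intervals, of Langevin dynamics
for finite spherical mixtures with a soft constraint, conditioned on a critical
point and started in a band around it. For smooth confining potentials we
determine the probability of the disorders for which this limit fails. For pure
models and non-equatorial bands it decays at speed $N\log^2N$. For the equatorial
band and lowest degree $d$, the speed is $N^{d/2}$ if $d$ is odd and
$N^{d/2}\log^2N$ if $d$ is even. In these cases we find the exact constant. For
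mixed models and non-equatorial bands the speed is $N$, apart from one degenerate
case that we exclude. Consequently, in pure models the limit holds simultaneously
at all critical points of a given energy. In contrast, we exhibit mixed models
with stable ground states where, for all but finitely many bands, it fails at
every critical point at the ground state level.
\end{abstract}

\maketitle

\section{Introduction}

In high dimension, the Langevin dynamics of a mean-field spin glass is described
by a few deterministic functions of time, provided the disorder is typical. If
the initial state is attached to one of exponentially many critical points, the
disorder seen from that point need not be typical. This work asks how atypical it
has to be before the description breaks down.

We use coordinates in which the state has norm of order one. Fix a mixture
$\nu(r)=\sum_{p=2}^m b_p^2r^p$ with $b_p\ge0$ and $b_m>0$, and let
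$\cP=\{p:b_p>0\}$. The model is \emph{pure} if $\cP=\{m\}$ and \emph{mixed}
otherwise. Let $\cH$ be the direct sum, over $p\in\cP$, of the spaces of symmetric
$p$-tensors on $\R^N$, with the Frobenius norm $\|\cdot\|$. For $J\in\cH$ set
\[
h_J(x)=\sum_{p\in\cP}b_p\la J_p,x^{\otimes p}\ra .
\]
Under $\bP$ the disorder $J$ is centered Gaussian with covariance $N^{-1}$ times
the identity, so $-Nh_J(\cdot/\sqrt N)$ is the usual Hamiltonian. For $\beta>0$
and a Brownian motion $B$ in $\R^N$, consider
\begin{equation}\label{sde}
dX_t=\big[-f'(|X_t|^2)X_t+\beta\nabla h_J(X_t)\big]dt+N^{-1/2}dB_t .
\end{equation}
Throughout, $f$ is smooth on $[0,\infty)$, $f'$ has polynomial growth, and
$f'(r)-cr^{2k-1}$ is bounded below for some $c>0$ and $k>m/4$. These are the
assumptions of \cite{DS}, except that $f'$ is only taken locally Lipschitz there.
They give a unique strong solution for every $J$.

For $X_0$ independent of $J$, the limiting equations for the correlation and
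response were predicted in \cite{CHS,CK} and established in \cite{BDG}. Dembo and
Subag \cite{DS} extended them as follows. Fix $\sigma\in\R^N$ with
$|\sigma|=\qs>0$, and let $\bP_\star$ be the law of $J$ conditioned on
\begin{equation}\label{cp}
\cpt(\sigma)=\{J:\ h_J(\sigma)=\Es,\ \nabla h_J(\sigma)=\Gs\sigma\},
\end{equation}
where $\Gs=m\Es/\qs^2$ in the pure case. For $|q_o|\le\qs$, draw $X_0$ uniformly
from the band $\{|x|=1,\ \la x,\sigma\ra=q_o\}$. We write $\PP_{J,\sigma}$, or
$\PP_J$, for probability over $(X_0,B)$ at fixed disorder, and set
\[
C_N(t,s)=\la X_t,X_s\ra,\quad \chi_N(t,s)=N^{-1/2}\la X_t,B_s\ra,\quad
q_N(t)=\la X_t,\sigma\ra,\quad H_N(t)=h_J(X_t).
\]
Fix $T\in(0,\infty)$ and let $\|\cdot\|_\infty$ be the supremum over times in
$[0,T]$. By \cite[Theorem 1.1]{DS}, for $J$ of law $\bP_\star$,
\begin{equation}\label{err}
\err:=\|C_N-C\|_\infty+\|\chi_N-\chi\|_\infty+\|q_N-q\|_\infty+\|H_N-H\|_\infty
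\longrightarrow0\quad\text{in probability},
\end{equation}
for non-random continuous functions $C$, $\chi(t,s)=\int_0^{s\wedge t}R(t,u)du$,
$q$ and $H$. Put $K(t)=C(t,t)$, $\bar C(t,s)=C(t,s)-q(t)q(s)/\qs^2$ and
$\psi(r)=r\nu''(r)+\nu'(r)$. Then $R$ is continuous on $\{s\le t\}$,
$R(t,t)=K(0)=1$, $q(0)=q_o$, and for $t>s$,
\begin{align}
\partial_tR(t,s)&=-f'(K(t))R(t,s)+\beta^2\int_s^tR(t,u)\nu''(C(t,u))R(u,s)du,
\label{eqR}\\
\partial_t\bar C(t,s)&=-f'(K(t))\bar C(t,s)
+\beta^2\int_0^tR(t,u)\nu''(C(t,u))\bar C(u,s)du\notag\\
&\qquad+\beta^2\int_0^sR(s,u)\Big[\nu'(C(t,u))
-\frac{\nu'(q(t))\nu'(q(u))}{\nu'(\qs^2)}\Big]du,\label{eqC}\\
q'(t)&=-f'(K(t))q(t)+\beta\qs^2\vs'(q(t))\notag\\
&\qquad+\beta^2\int_0^tR(t,u)\Big[q(u)\nu''(C(t,u))
-\frac{\qs^2\nu'(q(u))\nu''(q(t))}{\nu'(\qs^2)}\Big]du,\label{eqq}\\
K'(t)&=1-2f'(K(t))K(t)+2\beta q(t)\vs'(q(t))\notag\\
&\qquad+2\beta^2\int_0^tR(t,u)\Big[\psi(C(t,u))
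-\frac{\psi(q(t))\nu'(q(u))}{\nu'(\qs^2)}\Big]du.\label{eqK}
\end{align}
Here $\vs(\la x,\sigma\ra)$ is the $\bP_\star$-mean of $h_J(x)$. It has the form
\begin{equation}\label{vs}
\vs(r)=\sum_{p\in\cP}b_p^2(\ell_0+\ell_1p)r^p,
\end{equation}
with $\ell_0,\ell_1$ linear in $(\Es,\Gs)$. For $q_o=0$ one has $q\equiv0$, and
the equations are those of \cite{BDG}.

The main result of \cite{DS}, its Theorem 1.5, transfers \eqref{err} to the
unconditioned model, with $\sigma$ chosen uniformly among the critical points
whose energy and radial derivative lie in shrinking windows around $(\Es,\Gs)$.
It requires the stability condition $\Gs>2\sqrt{\nu''(\qs^2)}$. It also requires
the number $\mathcal N$ of these points to satisfy
\begin{equation}\label{conc}
\lim_{a\downarrow0}\liminf_{N\to\infty}\bP(\mathcal N>a\,\mathbf E\mathcal N)=1 .
\end{equation}
How far both results can be strengthened is governed by the probability of the
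exceptional disorders,
\[
p_N(\ep):=\bP_\star\big\{J:\ \PP_J(\err>\ep)>\ep\big\}.
\]
The concentration arguments of \cite{BDG,DS,DS2} and \cite[Section 8]{HS} rest on
Lipschitz dependence of the path on $J$. They yield bounds that are at best
exponential in $N$. We are not aware of a faster upper bound, or of a lower
bound, for these models.

Our first result gives the true order of $\log p_N$. To state it, let
$d=\min\cP$ when $q_o=0$, and let $w_j=\binom dj\E Z^{d-j}$ for a standard normal
$Z$. For odd $d$ and $a=(a_1,a_3,\ldots,a_d)$ with non-negative entries, let
$T_a$ be the explosion time of the scalar equation
\begin{equation}\label{volt}
y_a(t)=\beta b_d\int_0^tR(t,s)\sum_{j\ \mathrm{odd}}
j\,a_j\,K(s)^{(d-j)/2}\,y_a(s)^{j-1}\,ds .
\end{equation}

\begin{theo}\label{thm-rate}
Parts {\rm(a)--(c)} hold for every $\ep\in(0,1)$.

\noindent{\rm(a)} If $\nu$ is pure and $q_o\ne0$, or if $q_o=0$ and $d=2$, then
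\[
\lim_{N\to\infty}\frac{\log p_N(\ep)}{N\log^2N}
=-\Big(4\beta\int_0^T\sqrt{\nu''(q(t)^2/\qs^2)}\,dt\Big)^{-2}.
\]
{\rm(b)} If $q_o=0$ and $d\ge4$ is even, then
\[
\lim_{N\to\infty}\frac{\log p_N(\ep)}{N^{d/2}\log^2N}
=-\frac1{d\,(d-1)!!}\Big(8\beta b_d\int_0^TK(t)^{d/2-1}dt\Big)^{-2}.
\]
{\rm(c)} If $q_o=0$ and $d$ is odd, then
\[
\lim_{N\to\infty}\frac{\log p_N(\ep)}{N^{d/2}}
=-\frac12\inf\Big\{\sum_{j\ \mathrm{odd}}\frac{a_j^2}{w_j}:\ T_a\le T\Big\}
\in(-\infty,0).
\]
{\rm(d)} If $\nu$ is mixed, $q_o\ne0$, and $|q|$ is not identically $\qs^2$ on
$[0,T]$, then for each small enough $\ep>0$ there is $c>0$ such that
$e^{-N/c}\le p_N(\ep)\le e^{-cN}$ for all large $N$.
\end{theo}

\begin{remark}
The rates in (a)--(c) do not depend on $\ep$: an error of order one in $C_N$ costs
no more than a small error. For $d=3$, rescaling $y_a$ shows that the limit in (c)
is $-\kappa_T^2/(3\sqrt3\,\beta^2b_3^2)$. Here $\kappa_T$ is the infimum of those
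$\kappa>0$ for which $y(t)=\kappa\int_0^tR(t,s)[K(s)+y(s)^2]ds$ explodes by
time $T$.
\end{remark}

\begin{remark}\label{rem-uncond}
The rates for $q_o=0$ also hold for unconditioned $J$ and $X_0$ uniform on the
sphere, that is, for the equations of \cite{BDG,CHS,CK}. See the end of
Section \ref{sec-props}.
\end{remark}

For pure models all these speeds exceed $N$. A union bound then removes the
stability condition, the hypothesis \eqref{conc}, and the averaging over critical
points.

\begin{theo}\label{thm-all}
Let $\nu$ be pure, and fix $\qs>0$, $|q_o|\le\qs$, $\Es\in\R$ and $\ep\in(0,1)$.
There is $\delta>0$ such that for large $N$, with $\bP$-probability at least
$1-2e^{-N}$,
\[
\PP_{J,\sigma}(\err>\ep)\le\ep\qquad\text{for every $\sigma$ with $|\sigma|=\qs$
and }|\nabla h_J(\sigma)-\Gs\sigma|\le\delta .
\]
\end{theo}

For mixed models \eqref{conc} cannot be dropped. Recall from \cite{CS,JT} that
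$\max_{|x|=1}h_J(x)$ converges in probability to
\begin{equation}\label{gs}
\GS=\min_\phi\frac12\int_0^1\Big[\nu''(r)\phi(r)+\frac1{\phi(r)}\Big]dr ,
\end{equation}
where the minimum is over continuous, concave, non-increasing $\phi\ge0$, and is
attained. An affine minimizer corresponds to at most one step of replica symmetry
breaking. For the minimizer $\phi$, put
$E_p=b_p^2\int_0^1p(p-1)r^{p-2}\phi(r)dr$.

\begin{theo}\label{thm-ex}
Suppose that $|\cP|\ge3$ and that the minimizer in \eqref{gs} is not affine. Take
$\qs=1$, $\Es=\GS$ and $\Gs=\sum_ppE_p$. Let $\mathscr C_N$ consist of the critical
points $\sigma$ of $h_J$ on the unit sphere with $|h_J(\sigma)-\Es|<\delta_N$ and
$|\la\sigma,\nabla h_J(\sigma)\ra-\Gs|<\delta_N$. If $\delta_N\to0$ slowly enough,
then $\bP(\mathscr C_N\ne\emptyset)\to1$, and for all but finitely many
$q_o\in[-1,1]$ there is $\ep>0$ such that
\[
\inf_{\sigma\in\mathscr C_N}\PP_{J,\sigma}\big(\|q_N-q\|_\infty>\ep\big)
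\longrightarrow1\qquad\text{in $\bP$-probability.}
\]
For $\nu(r)=r^2+r^3+r^m$ with $m$ large, the hypotheses hold and
$\Gs>2\sqrt{\nu''(1)}$.
\end{theo}

We prove Theorem \ref{thm-rate} by finding the smallest Frobenius norm of a
perturbation that changes the dynamics of a typical $J$, where the perturbation
may depend on $J$. In cases (a)--(c) the quenched law of $X_t$ is delocalized in
every direction orthogonal to $\sigma$, so it barely feels a perturbation of
bounded norm. For $d\ge3$, two independent copies of $X_t$, displaced by
$N^{-1/4}y$ and $N^{-1/4}y'$, have overlap close to
$N^{-1/2}(K(t)Z+\la y,y'\ra)$. Taking the $d$-th moment explains the power
$N^{d/2}$, the weights $w_j$ and the role of parity.

Several ingredients have precedents. Arnese and Hu \cite{AH} bound the operator
norm of a quenched second moment matrix by a Poincar\'e inequality, to obtain
regularity in the disorder for asymmetric two-spin dynamics. Ben Arous, Gheissari
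and Jagannath \cite{BGJ} show that Langevin dynamics recovers a rank-one spike of
strength $N^\alpha$, $\alpha>(d-2)/2$. Like them, we compare an overlap with a
scalar growth inequality and control the remaining drift by rotation invariance.
Our perturbations have the smaller norm $N^{(d-2)/4+o(1)}$ because they also act
through partial traces. That scale, and the overlap $N^{-1/4}$, are familiar from
algorithms for tensor PCA \cite{HSSS,DaS}. Finally, the possibility that first
moment counts misrepresent the ground states of mixed models goes back
to \cite{ABA}.

In Section \ref{sec-main} we deduce Theorem \ref{thm-rate} from
Propositions \ref{prop-stable} and \ref{prop-unstable}. These are proved in
Section \ref{sec-props}, using the delocalization estimates of
Section \ref{sec-deloc}. Section \ref{sec-crit} contains the proofs of
Theorems \ref{thm-all} and \ref{thm-ex}, and Section \ref{sec-det} that of a
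deterministic lemma.

\section{Proof of Theorem \ref{thm-rate}}\label{sec-main}

By rotation invariance we take $\sigma=\qs\be_1$. We write $x^\perp$ for the
projection of $x$ on $\be_1^\perp$. The letters $M$ and $c$ denote positive
constants that do not depend on $N$ and may change from line to line. For tensors,
$S[V]$ is the contraction of $S$ with $V$, so $\|S[V]\|\le\|S\|\,\|V\|$, and
$\|S\|_\op$ is the norm of $S$ as a multilinear form. For a symmetric $k$-tensor,
Banach's theorem gives $\|S\|_\op=\sup_{|v|=1}|\la S,v^{\otimes k}\ra|$.

The affine space $\cpt(\sigma)$ is parallel to
$\cH_\star=\{A:h_A(\sigma)=0,\ \nabla h_A(\sigma)=0\}$. If $J$ has law $\bP$, then
its orthogonal projection $J^\sigma$ on $\cpt(\sigma)$ has law $\bP_\star$. The
functionals $J\mapsto\partial_ih_J(\sigma)$, $i\ge2$, are orthogonal, with squared
norm $\nu'(\qs^2)$. They are also orthogonal to $h_J(\sigma)$ and
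$\partial_1h_J(\sigma)$, whose Gram matrix does not depend on $N$. Hence
\begin{equation}\label{proj}
\|J^\sigma-J\|\le M\big(|h_J(\sigma)-\Es|+|\nabla h_J(\sigma)-\Gs\sigma|\big).
\end{equation}
By the usual net bound and \eqref{proj}, for a large constant $L$ the convex set
$\cK=\{J:\max_p\|J_p\|_\op\le L\}$ has probability at least $1-e^{-N}$ under both
$\bP$ and $\bP_\star$. On $\cK$ we have $\|J^\sigma-J\|\le M$.

Let $\rho^2=\|K\|_\infty+2$, and let $\vartheta(x)\in[0,1]$ be a smooth function of
$|x|$ that equals one for $|x|\le\rho$ and zero for $|x|\ge2\rho$. From now on we
replace the drift in \eqref{sde} by
\[
g_J(x)=\vartheta(x)\big[-f'(|x|^2)x+\beta\nabla h_J(x)\big].
\]
The two processes agree until $|X_t|=\rho$. If that happens by time $T$, then
$\|C_N-C\|_\infty\ge2$ for both, so $p_N(\ep)$ is unchanged. For $J$ within
bounded distance of $\cK$, the map $g_J$ and its first two derivatives are bounded
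in operator norm by $M$. Thus $|X_t|\le M+N^{-1/2}|B_t|$. The Jacobian, defined by
\[
\partial_t\Phi(t,s)=Dg_J(X_t)\Phi(t,s),\qquad\Phi(s,s)=\mathrm{Id},
\]
is bounded and Lipschitz in $(t,s)$ in operator norm. For two sets of such data,
Gronwall's lemma gives
\begin{equation}\label{lip}
|X_t-\widetilde X_t|+\|\Phi(t,s)-\widetilde\Phi(t,s)\|_\op\le
M\big(|X_0-\widetilde X_0|+N^{-1/2}\|B-\widetilde B\|_\infty+\|J-\widetilde J\|\big).
\end{equation}

The following facts about the limiting equations are proved in
Section \ref{sec-det}.

\begin{lem}\label{lem-det}
{\rm(i)} If $q_o=0$, then $K(t)>0$ and $R(t,s)>0$ for $s\le t$.

\noindent{\rm(ii)} If $\nu$ is pure, $m\ge3$ and $q_o\ne0$, then $q$ never
vanishes.

\noindent{\rm(iii)} The infimum in Theorem \ref{thm-rate}{\rm(c)} is positive and
finite. If $T_a<\infty$ and $\lambda>1$, then $T_{\lambda a}<T_a$.
\end{lem}

Set $d=2$ throughout case (a). For even $d$, let $r_N=N^{(d-2)/4}\log N$ and
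$\theta_T=\alpha/\int_0^T\omega(t)dt$, where
\[
(\alpha,\omega(t))=\begin{cases}
\big(\frac12,\ \beta\sqrt{2\nu''(q(t)^2/\qs^2)}\,\big),&d=2,\\[2pt]
\big(\frac14,\ 2\beta b_d\sqrt{w_2}\,K(t)^{d/2-1}\big),&d\ge4.
\end{cases}
\]
For odd $d$, let $r_N=N^{(d-2)/4}$ and let $\theta_T$ be the square root of the
infimum in (c). Since $w_2=\frac d2(d-1)!!$ for even $d$, parts (a)--(c) all state
that
\begin{equation}\label{goal}
\log p_N(\ep)=-\big(\tfrac12\theta_T^2+o(1)\big)Nr_N^2 .
\end{equation}

In these cases we compare with a \emph{reference model}, and introduce a linear
space $\cH_o$ and a projection $\Pi$. If $q_o\ne0$, the reference model is the
conditional model itself, $\cH_o=\cH_\star$ and $\Pi x=x^\perp$. If $q_o=0$, it
has $J$ of law $\bP$ and $X_0$ uniform on the whole unit sphere, with $\cH_o=\cH$
and $\Pi=\mathrm{Id}$. The reference model is invariant under orthogonal maps of
the range of $\Pi$. Moreover,
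\begin{equation}\label{vanish}
\nabla h_A=0\ \text{ on }\ker\Pi,\qquad\text{for every }A\in\cH_o .
\end{equation}
For $q_o\ne0$ this follows from $\nabla h_A(\sigma)=0$ by homogeneity. It is the
property that mixed models lack.

\begin{prop}\label{prop-stable}
In cases {\rm(a)--(c)} there are sets $\cG_N\subset\cK$, of reference probability
tending to one, such that for all $\theta<\theta_T$ and $\ep>0$,
\[
\sup\big\{\PP_{J+A}(\err>\ep):\ J\in\cG_N,\ A\in\cH_o,\ \|A\|\le\theta r_N\big\}
\longrightarrow0 .
\]
\end{prop}

\begin{prop}\label{prop-unstable}
In cases {\rm(a)--(c)}, for each $\theta>\theta_T$ there are non-random
$A=A_N\in\cH_\star$ with $\|A\|\le(\theta+o(1))r_N$, such that
$\PP_{J+A}(\|C_N-C\|_\infty\ge1)\to1$ in $\bP_\star$-probability.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
For $\mathcal F\subset\cpt(\sigma)$ and $A\in\cH_\star$, Gaussian isoperimetry
\cite{Led} and the Neyman--Pearson lemma give, respectively,
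\begin{align}
\bP_\star(\mathcal F)\ge\tfrac12\quad&\Longrightarrow\quad
\bP_\star(\operatorname{dist}(J,\mathcal F)>r)\le e^{-Nr^2/2},\label{iso}\\
\bP_\star(J+A\in\mathcal F)\ge\tfrac12\quad&\Longrightarrow\quad
\bP_\star(\mathcal F)\ge\Pr(Z>\sqrt N\|A\|).\label{shift}
\end{align}
In cases (a)--(c), the points of $\cpt(\sigma)$ within distance $M$ of $\cG_N$
have $\bP_\star$-probability tending to one, by \eqref{proj}. As $r_N\to\infty$,
Proposition \ref{prop-stable} and \eqref{iso} give the upper bound in
\eqref{goal}. Proposition \ref{prop-unstable} and \eqref{shift} give the lower
bound.

For the upper bound in (d), apply \eqref{iso} to the set of
$J\in\cK\cap\cpt(\sigma)$ with $\PP_J(\err>\ep/2)\le\ep/2$. By \eqref{lip}, moving
$J$ a distance $r\le1$ changes $\err$ by at most $Mr$ on the event
$\|B\|_\infty\le M\sqrt N$, whose probability tends to one. So a small constant
$r$ suffices.

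For the lower bound in (d), take distinct $p,p'\in\cP$ and define
$A\in\cH_\star$ by
\[
h_A(x)=\lambda\,x_2\,\varpi(x_1),\qquad\varpi(r)=(r/\qs)^{p-1}-(r/\qs)^{p'-1}.
\]
Then $\|A\|\le M\lambda$. The real zeros of $\varpi$ lie in $\{0,\pm\qs\}$, so our
hypothesis gives $t_1\le T$ with $\int_0^{t_1}\varpi(q(t)/\qs)dt\ne0$. For small
$\ep$, the event $\err\le\ep$ therefore forces $\|X\|_\infty<\rho$ and
$|\int_0^{t_1}\varpi(\la\be_1,X_t\ra)dt|\ge c$. For the disorder $J+A$ with
$J\in\cK$, the second coordinate of \eqref{sde} then gives
\[
\beta\lambda c\le2\rho+MT+N^{-1/2}|\la\be_2,B_{t_1}\ra| ,
\]
with $c,M$ independent of $\lambda$. For a large constant $\lambda$ this has
vanishing probability, and \eqref{shift} applies.
\end{proof}

\section{Delocalization in the reference model}\label{sec-deloc}

In this section and the next, $X$ denotes the reference process and $\E_J$ the
average at fixed disorder. In this section only, we replace the reference disorder
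by its nearest point in $\cK$ (in $\cK\cap\cpt(\sigma)$ if $q_o\ne0$), and write
$\E$ for the resulting average over all randomness. The nearest point map is
$1$-Lipschitz and respects the symmetries of the model. It is the identity with
probability at least $1-e^{-N}$. Let $D$ be the derivative in $J$ along $\cH_o$.
The Gaussian Poincar\'e inequality and its $L^n$ version \cite{Pis}, taken at
$n=N$, give
\begin{equation}\label{poinJ}
\E\|F-\E F\|^2\le N^{-1}\E\|DF\|_\HS^2,\qquad
\|F-\E F\|_{L^N}\le M\big\|\,\|DF\|\,\big\|_{L^N},
\end{equation}
for vector-valued and for scalar functions $F(J)$, respectively. At fixed $J$, we
combine \eqref{lip} with the Poincar\'e and concentration inequalities for the
sphere and for Wiener measure. For unit vectors $u,v$ and fixed $n$, this gives
\begin{equation}\label{poinB}
\Var_JF(X_t)\le\frac MN\E_J|\nabla F(X_t)|^2,\quad
\Var_J\la v,\Phi(t,s)u\ra\le\frac MN,\quad
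\E_J|\la v,X_t-\E_JX_t\ra|^n\le\frac{M_n}{N^{n/2}} .
\end{equation}

Define $\Gamma_t=\sup_{|v|=1}\E_J\la v,\Pi X_t\ra^2$. Summing over coordinates
shows that, for a tensor $S$ depending only on $J$ and for any random tensor $V$,
\begin{equation}\label{contract}
\E_J\|S[\Pi X_t]\|^2\le\Gamma_t\|S\|^2,\qquad
\|\E_J[V\otimes\Pi X_t]\|^2\le\Gamma_t\,\E_J\|V\|^2 .
\end{equation}

\begin{lem}\label{lem-gamma}
$\sup_{t\le T}\|\Gamma_t^{1/2}\|_{L^N}\le MN^{-1/2}$.
\end{lem}

\begin{proof}
Let $\mathsf m_t=\E_J\Pi X_t$. By symmetry $\E\,\mathsf m_t=0$, and by
\eqref{poinB}, $\Gamma_t^{1/2}\le|\mathsf m_t|+MN^{-1/2}$. The derivative of the
path in the direction $A\in\cH_o$ is
\begin{equation}\label{deriv}
D_AX_t=\beta\int_0^t\Phi(t,s)\,\vartheta(X_s)\nabla h_A(X_s)\,ds .
\end{equation}
Telescope $x^{\otimes(p-1)}-(x-\Pi x)^{\otimes(p-1)}$ and use \eqref{vanish}. This
gives $\vartheta(x)\nabla h_A(x)=\sum_pA_p[V_p(x)\otimes\Pi x]$, where
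$\|V_p(x)\|\le M$ and $V_p$ does not depend on $A$. The first bound in
\eqref{contract} yields $\|D\mathsf m_t\|_\op\le M\int_0^t\Gamma_s^{1/2}ds$. Since
$\|\Phi\|^2\le MN$, the second yields
\[
\|D\mathsf m_t\|_\HS\le\beta\sum_p\int_0^t
\big\|\E_J[\Phi(t,s)\otimes V_p(X_s)\otimes\Pi X_s]\big\|ds
\le M\sqrt N\int_0^t\Gamma_s^{1/2}ds .
\]
Apply the first inequality in \eqref{poinJ} to $\mathsf m_t$, and the second to
$|\mathsf m_t|$. We obtain
\[
\|\Gamma_t^{1/2}\|_{L^N}\le MN^{-1/2}+M\int_0^t\|\Gamma_s^{1/2}\|_{L^N}ds .
\]
As $\Gamma_t\le M$, Gronwall's lemma applies.
\end{proof}

Let $X^\star$ be the process with disorder $J^\sigma$, started in the band and
driven by the same $B$. It satisfies \eqref{err}. If $q_o\ne0$, then $X^\star=X$.
If $q_o=0$ we take $X_0^\star=X_0^\perp/|X_0^\perp|$. Since
$\|J^\sigma-J\|\le M$, Gronwall's lemma and \eqref{contract} give
\begin{equation}\label{transfer}
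\E_J\|X^\star-X\|_\infty\le MN^{-1/2}+M\int_0^T\Gamma_t^{1/2}dt .
\end{equation}
So $C_N$ and $\chi_N$ of the reference process also converge uniformly to $C$ and
$\chi$. The convergence holds in every $L^n$, because
$|X_t|\le M+N^{-1/2}|B_t|$.

For $\xi$ standard Gaussian in $\R^N$, put $\gamma_k=\E(N^{-1/4}\xi)^{\otimes k}$.
This tensor vanishes for odd $k$, and $\|\gamma_k\|^2\to\E Z^k$. Define also
\[
\Gamma_{k,t}=\sup_{\|S\|=1}\E_J\la S,X_t^{\otimes k}-\E X_t^{\otimes k}\ra^2 .
\]

\begin{lem}\label{lem-high}
Suppose $q_o=0$ and $d\ge3$. For fixed $k$, uniformly in $s\le t\le T$,
\begin{gather}
N^{k/4}\,\E X_t^{\otimes k}=(1+o(1))K(t)^{k/2}\gamma_k,\qquad
\E\,\Gamma_{k,t}\le MN^{-(k+1)/2},\label{mom}\\
\E\,\|\E_J\Phi(t,s)-R(t,s)\,\mathrm{Id}\|_\op\longrightarrow0 .\label{resp}
\end{gather}
\end{lem}

\begin{proof}
The first claim follows from rotation invariance and $\E|X_t|^k\to K(t)^{k/2}$.
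The second is trivial for $k=0$, so let $k\ge1$. Let $\widetilde X$ be an
independent copy of $X$ given $J$, and $Q_t=\la X_t,\widetilde X_t\ra$.
Conditioning on $\widetilde X$ and using \eqref{poinB} and Lemma \ref{lem-gamma},
we get $\E|Q_t|^n\le M_nN^{-n/2}$ for fixed $n$. For any $k$-tensor $S$,
\begin{equation}\label{frob}
\E_J\la S,X_t^{\otimes k}\ra^2\le\|S\|^2\,\|\E_JX_t^{\otimes2k}\|
=\|S\|^2(\E_JQ_t^{2k})^{1/2}.
\end{equation}
Apply \eqref{poinB} to $F(x)=\la S,x^{\otimes k}\ra$, and \eqref{frob} to the
coordinates of $\nabla F$. This gives
\[
\Gamma_{k,t}\le\|\E_JX_t^{\otimes k}-\E X_t^{\otimes k}\|^2
+MN^{-1}(\E_JQ_t^{2k-2})^{1/2}.
\]
The last term has mean at most $MN^{-(k+1)/2}$. For the first term,
\eqref{deriv} gives
\begin{align*}
\|D\,\E_JX_t^{\otimes k}\|_\HS^2&\le M\sum_{p\in\cP}\int_0^t\big\|\E_J\big[
\vartheta(X_s)\Phi(t,s)\otimes X_s^{\otimes(p-1)}\otimes X_t^{\otimes(k-1)}\big]
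\big\|^2ds\\
&\le MN\sum_{p\in\cP}\int_0^t\E_J\big[|Q_s|^{p-1}|Q_t|^{k-1}\big]ds ,
\end{align*}
where we wrote the squared norm as an average over two copies. As $p\ge3$,
H\"older's inequality and \eqref{poinJ} complete the proof of \eqref{mom}.

Turning to \eqref{resp}, we have
\[
D_A\Phi(t,s)=\int_s^t\Phi(t,r)\big[D^2g_J(X_r)D_AX_r
+\beta D(\vartheta\nabla h_A)(X_r)\big]\Phi(r,s)\,dr ,
\]
where $D^2g_J$ and $D(\vartheta\nabla h_A)$ are derivatives in $x$. Since every
$p\in\cP$ is at least $3$, both $\vartheta\nabla h_A$ and its derivative at $x$
have norm at most $M\sum_p\|A_p[x]\|$. For unit vectors $u,v$, the gradient of
$J\mapsto\la v,\E_J\Phi(t,s)u\ra$ thus has norm at most
$M\int_0^T\Gamma_r^{1/2}dr$. By \eqref{poinJ} and Lemma \ref{lem-gamma},
\[
\|\la v,(\E_J\Phi-\E\Phi)u\ra\|_{L^N}\le MN^{-1/2}.
\]
Maximizing over $u,v$ in a $\frac14$-net of at most $9^N$ points costs a factor
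$81$ in $L^N$. Hence $\E\|\E_J\Phi-\E\Phi\|_\op\le MN^{-1/2}$.

By symmetry $\E\Phi(t,s)=R_N(t,s)\,\mathrm{Id}$, and the scalar functions $R_N$
are uniformly bounded and Lipschitz. Gaussian integration by parts in $B$ gives
$\E\chi_N(t,s)=\int_0^sR_N(t,r)dr$ for $s\le t$. Since $\E\chi_N\to\chi$, the only
limit point of $R_N$ is $R$.
\end{proof}

We now define $\cG_N$. For a sequence $\ep_N\to0$, it consists of the reference
disorders $J\in\cK$ that satisfy
\begin{equation}\label{good1}
\int_0^T\Gamma_t\,dt\le\frac{\log N}N,\qquad\PP_{J^\sigma}(\err>\ep_N)\le\ep_N,
\end{equation}
and, when $d\ge3$, also
\begin{equation}\label{good2}
\int_0^T\Gamma_{k,t}\,dt\le\frac{\log N}{N^{(k+1)/2}}\quad(k\le m),\qquad
\int_0^T\!\!\int_0^t\|\E_J\Phi(t,s)-R(t,s)\,\mathrm{Id}\|_\op\,ds\,dt\le\ep_N .
\end{equation}
If $\ep_N\to0$ slowly enough, then by \eqref{err}, the two lemmas and Markov's
inequality, the reference probability of $\cG_N$ tends to one.

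\section{Proof of Propositions \ref{prop-stable} and \ref{prop-unstable}}
\label{sec-props}

\subsection{Proof of Proposition \ref{prop-stable}}
Fix any sequences $J\in\cG_N$ and $A\in\cH_o$ with $\|A\|\le Mr_N$. Limits in this
subsection are in probability over the initial condition and $B$. Let $X'$ be the
process with disorder $J+A$, started at $X_0^\star$ and driven by $B$. Put
$Y=X'-X$ and $W=h_A$. Then $\sqrt N|Y_0|$ is tight. By \eqref{transfer} and
\eqref{good1}, $|X_t|^2\to K(t)$ and $\la X_t,\sigma\ra\to q(t)$ uniformly. In
particular, we may assume $\vartheta(X'_t)=1$ as long as $|Y_t|$ is small.

We expand the perturbation around the reference path:
\[
W(X_t+y)=\sum_{j=0}^m\la W_{j,t},y^{\otimes j}\ra,\qquad
W_{j,t}=\sum_{p\ge j}b_p\binom pjA_p[X_t^{\otimes(p-j)}].
\]
Write $\tO(N^a)$ for a tensor-valued process whose Frobenius norm is at most
$N^a(\log N)^M$ in $L^2[0,T]$, with probability tending to one.

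If $d=2$, then telescoping and \eqref{vanish}, \eqref{contract} and \eqref{good1}
give
\begin{equation}\label{tay2}
W_{1,t}=\tO(N^{-1/2}),\qquad2W_{2,t}=\nabla^2W(X_t-\Pi X_t)+\tO(N^{-1/2}),\qquad
W_{j,t}=\tO(1).
\end{equation}
Moreover,
\begin{equation}\label{hess}
\|\nabla^2W(x)\|_\op\le\sqrt{2\nu''(|x|^2)}\,\|A\|,\qquad x\in\ker\Pi .
\end{equation}
For $q_o=0$ this holds because $\nabla^2W(0)=2b_2A_2$. For $q_o\ne0$ the Hessian
is $b_mm(m-1)x_1^{m-2}A[\be_1^{\otimes(m-2)}]$, which annihilates $\be_1$. For a
unit $v\perp\be_1$, the symmetrization of $\be_1^{\otimes(m-2)}\otimes v^{\otimes2}$
has norm $\binom m2^{-1/2}$, and \eqref{hess} follows.

If $d\ge3$, define $S_j=N^{-(d-2)/4}\binom djA_d[\gamma_{d-j}]$ for $j\le d$, and
$S_j=0$ for $j>d$. Then $S_j=0$ unless $d-j$ is even. By \eqref{mom} and
\eqref{good2},
\[
N^{k/4}A_p[X_t^{\otimes k}]=(1+o(1))K(t)^{k/2}A_p[\gamma_k]+\|A\|\,\tO(N^{-1/4}).
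\]
Taking $k=p-j$, we see that the terms with $p>d$ gain a factor $N^{-(p-d)/4}$.
Hence
\begin{equation}\label{tay3}
N^{(2-j)/4}W_{j,t}=(1+o(1))\,b_dK(t)^{(d-j)/2}S_j+\tO(N^{-1/4}).
\end{equation}
To bound the $S_j$, let $\mathsf t_j(v)$ be the coefficient of $s^j$ in
$\E(N^{-1/4}\xi+sv)^{\otimes d}$, so that
$\la S_j,v^{\otimes j}\ra=N^{-(d-2)/4}\la A_d,\mathsf t_j(v)\ra$. For independent
$\xi,\xi'$, uniformly over unit vectors $u,v$,
\[
\E\la N^{-1/4}\xi+su,\ N^{-1/4}\xi'+s'v\ra^d=\E(Z+ss'\la u,v\ra)^d+o(1).
\]
Comparing coefficients gives
\begin{equation}\label{gram}
\la\mathsf t_i(u),\mathsf t_j(v)\ra=\mathbf 1_{\{i=j\}}w_j\la u,v\ra^j+o(1).
\end{equation}
This remains true if $\xi$ is replaced by $\xi^\perp$ in one or both factors.
Choose unit vectors $v_j$ at which the norms $\|S_j\|_\op$ are attained. Bessel's
inequality for the asymptotically orthogonal tensors $\mathsf t_j(v_j)$ gives
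\begin{equation}\label{bessel}
\sum_{j\le d,\ d-j\ \mathrm{even}}\frac{\|S_j\|_\op^2}{w_j}
\le(1+o(1))N^{-(d-2)/2}\|A\|^2 .
\end{equation}

For odd $d$ we need the limit of $N^{1/4}Y$. In this case $\|S_j\|\le M$. Set
$F_t(y)=\beta b_d\sum_{j\ge1}jK(t)^{(d-j)/2}S_j[y^{\otimes(j-1)}]$ and consider
the non-random equation in $\R^N$
\begin{equation}\label{ybar}
\bar y_t=\int_0^tR(t,s)F_s(\bar y_s)\,ds .
\end{equation}

\begin{lem}\label{lem-odd}
Let $d$ be odd, and suppose \eqref{ybar} has a solution on $[0,t_0]\subset[0,T]$
that is bounded uniformly in $N$. Then $\sup_{t\le t_0}|Y_t|\le MN^{-1/4}$ with
probability tending to one. For non-random unit vectors $v$, we have
$\sup_{t\le t_0}|\la v,N^{1/4}Y_t-\bar y_t\ra|\to0$.
\end{lem}

\begin{proof}
Let $\widehat y_t=\int_0^t\Phi(t,s)F_s(\bar y_s)ds$. By \eqref{poinB}, for a
non-random tensor $S$ and vector $u$,
\[
\E_J\big\|S[\Phi(t,s)u-R(t,s)u]\big\|\le\|S\|\,|u|\,
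\big(MN^{-1/2}+\|\E_J\Phi(t,s)-R(t,s)\,\mathrm{Id}\|_\op\big).
\]
If $\|S\|\le M$, then \eqref{good2} shows that $\|S[\widehat y_t-\bar y_t]\|\to0$
in $L^1[0,t_0]$. Both $\widehat y$ and $\bar y$ are uniformly bounded and
Lipschitz, so the convergence is uniform in $t$.

Let $y_t=N^{1/4}Y_t$, so that $y_0\to0$. Until $|y_t-\widehat y_t|$ reaches one,
the bound on $D^2g_J$ and \eqref{tay3} give
\[
\frac d{dt}(y_t-\widehat y_t)=Dg_J(X_t)(y_t-\widehat y_t)+F_t(y_t)-F_t(\bar y_t)+e_t,
\qquad\int|e_t|dt\to0 .
\]
On the same interval,
\[
|F_t(y_t)-F_t(\bar y_t)|\le M|y_t-\widehat y_t|
+M\sum_{j\ge3}\|S_j[\widehat y_t-\bar y_t]\| .
\]
By Gronwall's lemma $\sup_{t\le t_0}|y_t-\widehat y_t|\to0$. This gives the first
claim, and taking $S=v$ above gives the second.
\end{proof}

Now assume $\|A\|\le\theta r_N$ with $\theta<\theta_T$. We first show that $Y$
stays small.

\emph{Even $d$.} Choose $\eta>0$ with $\theta\int_0^T\omega<\alpha-2\eta$, and stop
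when $|Y_t|$ reaches $N^{\alpha-1/2-\eta}$. Before that time,
\[
\frac d{dt}|Y_t|\le\beta|W_{1,t}|+\Big(M+2\beta\|W_{2,t}\|_\op
+\beta\sum_{j\ge3}j\|W_{j,t}\|\,|Y_t|^{j-2}\Big)|Y_t| .
\]
We use \eqref{tay2} and \eqref{hess} if $d=2$, and \eqref{tay3} and \eqref{bessel}
if $d\ge4$. In both cases $W_{1,t}=\tO(N^{-1/2})$, the sum over $j\ge3$ is
$\tO(N^{-\eta})$, and
\[
2\beta\int_0^T\|W_{2,t}\|_\op\,dt\le\Big(\theta\int_0^T\omega(t)dt+o(1)\Big)\log N .
\]
By Gronwall's lemma $|Y_t|\le N^{\alpha-1/2-2\eta+o(1)}$. So, with probability
tending to one, we do not stop before time $T$.

\emph{Odd $d$.} We may pass to a subsequence along which each $\|S_j\|_\op$
converges. By \eqref{bessel} there is $a$ with $\|S_j\|_\op\le a_j$ for large $N$,
and $\sum_ja_j^2/w_j<\theta_T^2$. Then $T_a>T$. Since $R\ge0$, comparing
\eqref{ybar} with \eqref{volt} shows that $\bar y$ exists on $[0,T]$ and
$|\bar y_t|\le y_a(t)$. Lemma \ref{lem-odd} gives $\|Y\|_\infty\le MN^{-1/4}$ with
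probability tending to one.

It remains to control the energy. In both cases, our bounds on $Y$ and on the
$W_{j,t}$ give $\nabla W(X'_t)=\tO(N^{-c})$ and $\nabla^2W(X'_t)=\tO(1)$. By
It\^o's formula,
\[
dW(X'_t)=\Big[\la\nabla W,g_J\ra+\beta\vartheta|\nabla W|^2
+\frac{\Delta W}{2N}\Big](X'_t)\,dt+N^{-1/2}\la\nabla W(X'_t),dB_t\ra .
\]
Since $|\Delta W|\le\sqrt N\|\nabla^2W\|$, we get
$\sup_t|W(X'_t)-W(X'_0)|\to0$. Further,
$\E_JW(X'_0)^2\le M\|A\|^2N^{-d/2}\to0$. This follows from \eqref{frob} applied to
the law of $X'_0$ if $q_o=0$, and from \eqref{vanish} and \eqref{contract} at
$t=0$ otherwise. We have shown that
\[
\|X'-X\|_\infty+\sup_{t\le T}|h_{J+A}(X'_t)-h_J(X_t)|\longrightarrow0 .
\]
The same holds for the bounded perturbation $J^\sigma-J$, whose process is
$X^\star$. So the values of $\err$ for $X'$ and for $X^\star$ differ by $o(1)$, and
\eqref{good1} completes the proof.\qed

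\subsection{Proof of Proposition \ref{prop-unstable}}
We first define $A$ through $W=h_A$. If $d=2$, let $n=\min\cP$ and
\[
W(x)=\theta\,b_n\binom n2^{1/2}(\log N)\,\varrho(x)^{n-2}x_2^2 ,
\]
so that $\|A\|=\theta\log N$. For $n\ge3$, in which case $\nu$ is pure and
$q_o\ne0$, we set $\varrho(x)=\sgn(q_o)x_1$ and $\bar\varrho(t)=|q(t)|/\qs$. For
$n=2$ we set $\varrho\equiv\bar\varrho\equiv1$.

If $d\ge3$, let $\varrho(x)=|x^\perp|$, $\bar\varrho(t)=\sqrt{K(t)}$ and
\[
W(x)=b_d\sum_{j\ge1,\ d-j\ \mathrm{even}}a_jN^{(j-2)/4}\varrho(x)^{d-j}x_2^j .
\]
For even $d$, take $a_2=\theta\sqrt{w_2}\log N$, $a_4=1$, and all other $a_j$ zero.
For odd $d$, use Lemma \ref{lem-det}(iii) to choose $a$ with $T_a<T$ and
$\sum_ja_j^2/w_j<\theta^2$. In either case
$A=N^{(d-2)/4}\sum_j(a_j/w_j)\mathsf t_j(\be_2)$, with $\xi^\perp$ in place of
$\xi$. So \eqref{gram} gives $\|A\|\le(\theta+o(1))r_N$. Each $W$ is homogeneous
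of degree at least two in $x^\perp$, hence $A\in\cH_\star$.

Let $J$ have the reference law, and let $X'$ have disorder $J^\sigma+A$, with the
same initial condition and noise as $X^\star$. Probabilities now include $J$. It
suffices to show that $|X'_t|$ reaches $\rho$ by time $T$ with probability tending
to one. Fix a small $\eta\in(0,\frac14)$. By \eqref{err} and Lemma \ref{lem-det},
we have $\bar\varrho\ge c$, and we may assume that $J\in\cG_N$ and
$\sup_t|\varrho(X^\star_t)-\bar\varrho(t)|\le\eta$. Constants below do not depend
on $\eta$.

\emph{Step 1: a growth inequality.} Put
\[
z_t=\la\be_2,X'_t\ra,\qquad I_t=\beta\int_0^t|\partial_2W(X'_s)|\,ds .
\]
Let $\tau$ be the first time that $|X'_t|=\rho$ or, when $d=2$, that
$\varrho(X'_t)=\bar\varrho(t)/2$. Consider times $t\le\tau\wedge T$. All terms of
$\partial_2W$ have the sign of $x_2$ if $d$ is even, and are non-negative if $d$ is
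odd. Also $|\nabla W(X'_t)|\le M|\partial_2W(X'_t)|$, where for $d\ge3$ we use
$|x_2|\le\varrho(x)$. By Gronwall's lemma,
\begin{equation}\label{YI}
|X'_t-X^\star_t|\le MI_t .
\end{equation}
Writing $B^{(2)}=\la\be_2,B\ra$, we therefore have
\begin{equation}\label{dz}
dz_t=\beta\partial_2W(X'_t)dt+N^{-1/2}dB^{(2)}_t+e_t\,dt,\qquad
|e_t|\le|\la\be_2,g_{J^\sigma}(X^\star_t)\ra|+MI_t .
\end{equation}
Let $\widetilde B=B^{(2)}$ for odd $d$, and $\widetilde B=\int\sgn(z)dB^{(2)}$ for
even $d$. Define
\[
\zeta=|z_0|+N^{-1/2}\|\widetilde B\|_\infty
+\int_0^T|\la\be_2,g_{J^\sigma}(X^\star_t)\ra|\,dt .
\]
The law of $g_{J^\sigma}(X^\star_t)$ is invariant under rotations fixing $\be_1$,
and its norm is at most $M$ on the invariant event $J\in\cK$. Hence
$\sqrt N\zeta$ is tight. Integrate \eqref{dz}, using Tanaka's formula when $d$ is
even. For a large constant $M_0$ we get
\begin{equation}\label{zI}
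|z_t|\ge I_t-U_t,\qquad U_t:=\zeta+M_0\int_0^tI_s\,ds .
\end{equation}

Call $t\le\tau\wedge T$ \emph{driven} if $U_t\le2\eta I_t$. At a driven time
$|z_t|\ge(1-2\eta)I_t$, and so $I_t\le2\rho$. We also have
\begin{equation}\label{rho}
\varrho(X'_t)\ge\bar\varrho(t)-M\eta\quad(d=2),\qquad
\varrho(X'_t)\ge\max\{I_t/2,\ \bar\varrho(t)-\eta-MI_t\}\ge c\quad(d\ge3).
\end{equation}
For $d\ge3$ this follows from $\varrho(X'_t)\ge|z_t|$ and \eqref{YI}. For $d=2$ and
$n\ge3$, the force $\nabla W$ can only increase the linear function $\varrho$.
Thus \eqref{YI} gives $\varrho(X'_t)\ge\varrho(X^\star_t)-U_t$, while
$U_t\le4\eta\rho$. Consequently, at driven times,
\begin{align}
I'_t&\ge c(\log N)I_t&&\text{if $d$ is even},\label{g1}\\
I'_t&\ge(1-M\eta)\,\theta\,\omega(t)(\log N)I_t
&&\text{if $d=2$, or if $d$ is even and $I_t\le\eta$},\label{g2}\\
I'_t&\ge c(N^{1/4}I_t)^{j-2}I_t&&\text{if $d\ge3$},\label{g3}
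\end{align}
where $j\ge3$ is the largest index with $a_j>0$.

Suppose that some $t_0<\tau\wedge T$ satisfies
\begin{equation}\label{trigger}
0<U_{t_0}\le\eta I_{t_0},\qquad\text{and, if $d$ is odd,}\quad
N^{1/4}I_{t_0}\ge\lambda,
\end{equation}
for a large constant $\lambda$. By \eqref{g1} or \eqref{g3}, at driven times after
$t_0$ we have $\eta I'_t\ge M_0I_t=U'_t$. By continuity, every time in
$[t_0,\tau\wedge T]$ is then driven. By \eqref{rho}, $\tau$ can only occur through
$|X'_\tau|=\rho$. It thus suffices to find such a $t_0$, and to show that $\tau>T$
would force $I_T>2\rho$.

\emph{Step 2: even $d$.} Let $t_0$ be the first time that $I_t=\lambda N^{-1/2}$.
By \eqref{YI}, with probability tending to one, $\tau$ does not occur by time
$t_0\wedge T$. We claim that $\Pr(t_0>\delta)\to0$ for fixed $\lambda$ and
$\delta\in(0,T)$.

On $\{t_0>\delta\}$ we have $I'_t\ge c(\log N)|z_t|$ on $[0,\delta]$, and so
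$\int_0^\delta\sqrt N|z_t|dt\le M\lambda/\log N$. By \eqref{dz}, the initial value
and the total variation of $B^{(2)}-\sqrt Nz$ on $[0,\delta]$ are at most
$M\lambda+\sqrt N\zeta$. When $\sqrt N\zeta$ is below a given constant, the path
$B^{(2)}$ therefore lies within $L^1$-distance $M\lambda/\log N$ of a fixed ball of
functions of bounded variation. That ball is closed in $L^1$ and has Wiener
measure zero. Since $\sqrt N\zeta$ is tight, the claim follows.

On $\{t_0\le\delta\}$ we have $U_{t_0}\le\zeta+M_0\delta I_{t_0}$. For small
$\delta$ and large $\lambda$, \eqref{trigger} thus holds with probability as close
to one as we wish. As $\theta>\theta_T$, we can choose $\eta$ and $\delta$ so that
\[
(1-M\eta)\,\theta\int_\delta^{T-\delta}\omega(t)dt>\alpha+\eta .
\]
Suppose $\tau>T$. By \eqref{g2}, $I_{T-\delta}\ge N^{\alpha-1/2+\eta}$. If $d=2$,
this exceeds $2\rho$. If $d\ge4$, it says that $N^{1/4}I_{T-\delta}\ge N^\eta$, and
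by \eqref{g3} $I$ exceeds $2\rho$ within a further time $MN^{-2\eta}$.

\emph{Step 3: odd $d$.} We apply Lemma \ref{lem-odd} to the perturbation
$(J^\sigma-J)+A$ of $J$. By \eqref{gram} and $\|J^\sigma-J\|\le M$, its tensors
satisfy $\|S_j-a_j\be_2^{\otimes j}\|_\op\to0$. For any $t_0<T_a$, Gronwall's lemma
then gives $\bar y_t=y_a(t)\be_2+o(1)$ on $[0,t_0]$. Also
$N^{1/4}\sup_t|\la\be_2,X_t\ra|\to0$, by \eqref{transfer} and
$|\la\be_2,X^\star_t\ra|\le\zeta$. Hence $\tau>t_0$ with probability tending to
one, and uniformly on $[0,t_0]$ we have $N^{1/4}z_t\to y_a(t)$ and
\[
N^{1/4}I_t\longrightarrow\bar I_t:=\beta b_d\int_0^t\sum_jj\,a_jK(s)^{(d-j)/2}
y_a(s)^{j-1}ds .
\]
As $t\uparrow T_a$, the function $\bar I_t$ increases to infinity, and so
$\bar I_t^{-1}\int_0^t\bar I_sds\to0$. For $t_0$ close enough to $T_a$,
\eqref{trigger} therefore holds with probability tending to one. If $\tau>T$, then
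by \eqref{g3} $I$ exceeds $2\rho$ within time $M\lambda^{-(j-2)}$ after $t_0$. For
large $\lambda$ this is less than $T-T_a$.\qed

\medskip
To obtain Remark \ref{rem-uncond}, start $X'$ at $X_0$ rather than $X_0^\star$ in
the proof of Proposition \ref{prop-stable}. In the proof of
Proposition \ref{prop-unstable}, replace $(J^\sigma,X^\star)$ by $(J,X)$. Then use
\eqref{iso} and \eqref{shift} for $\bP$.

\section{Critical points of the unconditioned model}\label{sec-crit}

\subsection*{Proof of Theorem \ref{thm-all}}
Take a $\delta$-net of the sphere of radius $\qs$, with at most $(M/\delta)^N$
points. For each point $v$ of the net, the projection $J^v$ of $J$ on $\cpt(v)$ has
the corresponding conditional law. By Theorem \ref{thm-rate}(a)--(c),
$N^{-1}\log p_N(\ep/2)\to-\infty$. So for large $N$, with probability at least
$1-2e^{-N}$, we have $J\in\cK$ and $\PP_{J^v,v}(\err>\ep/2)\le\ep/2$ for all such
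$v$.

On this event let $\sigma$ be as in the statement, and choose $v$ in the net with
$|v-\sigma|\le\delta$. Then $|\nabla h_J(v)-\Gs v|\le M\delta$. Euler's identity
gives $|h_J(v)-\Es|\le M\delta$, so $\|J-J^v\|\le M\delta$ by \eqref{proj}. The
planar rotation taking $v$ to $\sigma$ couples the two initial conditions within
distance $\delta/\qs$. By \eqref{lip}, the two values of $\err$ differ by at most
$M\delta$ on the event $\|B\|_\infty\le M\sqrt N$, whose probability tends to one.
It remains to take $M\delta<\ep/2$.\qed

\subsection*{Proof of Theorem \ref{thm-ex}}
We show that the true overlap and the solution of \eqref{eqq} have different
initial slopes. Write $h_p(x)=b_p\la J_p,x^{\otimes p}\ra$. Apply \eqref{gs} with
$b_p$ replaced by $(1+s)b_p$, using the original $\phi$ as a test function. With
probability tending to one,
\[
h_J(x)+sh_p(x)\le\GS+(s+s^2/2)E_p+o(1)\qquad\text{for all unit vectors }x.
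\]
Taking small $s$ of both signs, we get $h_p(\sigma)\to E_p$ in probability,
uniformly over unit vectors with $h_J(\sigma)\ge\GS-\delta_N$. Since
$\la\sigma,\nabla h_J(\sigma)\ra=\sum_pph_p(\sigma)$, the global maximizer lies in
$\mathscr C_N$ with probability tending to one, if $\delta_N\to0$ slowly enough.

By concavity and monotonicity, $\phi(r)=\phi(1)+\int(1-r\vee s)\mu(ds)$ for a
measure $\mu$ on $[0,1)$. Hence
\begin{equation}\label{Ep}
E_p/b_p^2=p\,\phi(1)+\int(1-s^p)\mu(ds).
\end{equation}
As $\phi$ is not affine, $\mu$ charges $(0,1)$, and the right side is strictly
concave in $p$. In \eqref{vs} the corresponding coefficients are affine in $p$.
Since $|\cP|\ge3$, the polynomial $P(r)=\sum_ppE_pr^{p-1}$ differs from $\vs'$. Fix
any $q_o$ with $P(q_o)\ne\vs'(q_o)$.

For a unit vector $\sigma$, the initial state can be coupled within distance
$o(1)$ of $\widehat X=q_o\sigma+\sqrt{(1-q_o^2)/N}\,\xi$. Consider
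\[
\Psi(\sigma)=\E_\xi\la\sigma,\nabla h_J(\widehat X)-\nabla h_J(q_o\sigma)\ra .
\]
This is a linear combination, with bounded coefficients, of the terms
$N^{-k/4}\la J_p,\sigma^{\otimes(p-k)}\otimes\gamma_k\ra$ with $k\ge2$. It is
therefore centered Gaussian, with variance at most $MN^{-2}$. On $\cK$ it is
$M$-Lipschitz in $\sigma$, so a net bound gives $\sup_\sigma|\Psi(\sigma)|\to0$ in
probability. On $\cK$, the Poincar\'e inequality also gives
$\Var_\xi\la\sigma,\nabla h_J(\widehat X)\ra\le M/N$. Since
$\la\sigma,\nabla h_J(q_o\sigma)\ra=\sum_ppq_o^{p-1}h_p(\sigma)$, we conclude that
$\la\sigma,\nabla h_J(X_0)\ra\to P(q_o)$ in probability, uniformly over
$\sigma\in\mathscr C_N$.

For small fixed $t$ we have $\sup_{s\le t}|X_s-X_0|\le M\sqrt t$ with probability
tending to one, and then the cutoff is not reached. By \eqref{sde} and
\eqref{eqq},
\begin{align*}
q_N(t)&=q_o+t\,[-f'(1)q_o+\beta P(q_o)]+O(t^{3/2})+o_N(1),\\
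q(t)&=q_o+t\,[-f'(1)q_o+\beta\vs'(q_o)]+o(t).
\end{align*}
Fixing a small $t\le T$ proves the first assertion, with
$\ep=\beta t|P(q_o)-\vs'(q_o)|/2$.

Finally, let $\nu(r)=r^2+r^3+r^m$. We claim that
\begin{equation}\label{gsm}
c\sqrt{\log m}\le\GS\le M\sqrt{\log m},
\end{equation}
with absolute constants. For the upper bound, test \eqref{gs} with
$\sqrt{\log m}\,(1/m+1-r)$. For the lower bound, let $a=m\phi(1-1/m)$. Monotonicity
gives $\int\nu''\phi\ge a/e$. Concavity gives $\phi(r)\le a(1-r)$ for $r\le1-1/m$,
so $\int1/\phi\ge a^{-1}\log m$. This proves \eqref{gsm}.

Each $E_p$ is at most the ground state energy of the mixture $r^p$, which is at
most $\sqrt p$, by a constant test function. So $E_m\ge\GS-\sqrt2-\sqrt3$, which
diverges with $m$. Hence $\Gs\ge mE_m>2\sqrt{\nu''(1)}$ for large $m$.

If $\phi(r)=\phi(1)+a'(1-r)$ were affine, then \eqref{Ep} would give
$a'\le E_2\le\sqrt2$ and $\phi(1)\le E_m/m\le m^{-1/2}$. Then
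$2\,\GS\ge\int1/\phi\ge c\log m$, which contradicts \eqref{gsm} for large $m$.\qed

\section{Proof of Lemma \ref{lem-det}}\label{sec-det}

Suppose that $C\ge0$ on $[0,\tau]^2$. Up to the first zero of $R$, equation
\eqref{eqR} gives $R(t,s)\ge\exp(-\int_s^tf'(K(u))du)$. Hence $R(t,s)>0$ for
$s\le t\le\tau$.

(i) Suppose $\tau$ is the first time that $C(\tau,s)=0$ for some $s\le\tau$. On
$[0,\tau]$, equations \eqref{eqK} and \eqref{eqC} give $K'\ge-2f'(K)K$ and
$\partial_tC\ge-f'(K)C$. Thus $C(\tau,s)>0$, a contradiction.

(ii) Suppose $\tau$ is the first time that $q(\tau)=0$ or that $C(\tau,s)=0$ for
some $s\le\tau$. As $\nu$ is pure, the bracket in \eqref{eqC} equals
$\nu'(C(t,u))-\nu'(q(t)q(u)/\qs^2)$. On $[0,\tau]^2$ this is $\bar C(t,u)$ times a
bounded non-negative factor. Also $\bar C(s,s)\ge0$, being the limit of
$|X_s^\perp|^2$. Let $\iota(t)$ be the maximum of the negative part of $\bar C$ on
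$[0,t]^2$. Integrating \eqref{eqC} gives $\iota(t)\le M\int_0^t\iota(u)du$, so
$\bar C\ge0$ on $[0,\tau]^2$. By the definition of $\tau$, this forces $q(\tau)=0$.

Since $m\ge3$, both $\nu''(q)$ and $\vs'(q)$ are multiples of $q$. So \eqref{eqq}
expresses $q'(t)$ as a bounded multiple of $q(t)$, plus a term with the sign of
$q_o$. Hence $|q(\tau)|\ge|q_o|e^{-M\tau}$, a contradiction.

(iii) By (i), on compact time intervals $R$ and $K$ lie between two positive
constants. Thus $y_a\le1$ on $[0,T]$ for small $a$. For large $a_1$ and $a_3$,
comparison with a Riccati equation gives $T_a<T$. So the infimum is positive and
finite.

Now let $T_a<\infty$ and $\lambda>1$. By comparison $y_{\lambda a}\ge y_a$, so
$T_{\lambda a}\le T_a$. Suppose equality holds, and let $j\ge3$ be the largest
index with $a_j>0$. Each of the two solutions is comparable to the integral
$\bar I_t$ obtained by deleting $R$ from its equation \eqref{volt}, and
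$\bar I'_t$ is comparable to $\bar I_t^{\,j-1}$ near $T_a$. Both solutions are
therefore of exact order $(T_a-t)^{-1/(j-2)}$, and
\[
\ell:=\liminf_{t\uparrow T_a}\frac{y_{\lambda a}(t)}{y_a(t)}\in[1,\infty).
\]
As $t\uparrow T_a$, the integrals in \eqref{volt} are dominated by the term of
index $j$ and by times $s$ near $T_a$. This gives $\ell\ge\lambda\ell^{j-1}$, which
is impossible.\qed

\end{document}
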